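# On the limits of generating Metric TSP instances from fractional vertices: prescribed gaps and exponential lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vercesi, Gualandi, Mastrolilli and Gambardella generate metric Travelling Salesman Problem (TSP) instances from a vertex $x$ of the subtour polytope by maximizing the ratio between the optimal tour and the cost of $x$. They use a linear program, H-OPT, and an integer version, IH-OPT, in which every tour must cost at least a parameter $\Delta$. We prove that every rational $a/b\in[13/10,4/3)$ is this maximum ratio for a half-integer vertex with $O((4/3-a/b)^{-4}\log b)$ nodes. The ratio is attained by a metric that locally maximizes the integrality gap.

Three lower bounds follow. On $n$ nodes, IH-OPT can require $\Delta\ge2^{\Omega(n)}$ to match the value of H-OPT, and a single $\Delta$ that does so for all vertices has $2^{\Omega(n)}$ digits. The additive loss of IH-OPT, which never exceeds $n$, can be $\Omega(n)$. Finally, with worst-case tie-breaking, iterating H-OPT can produce $2^{\Omega(n)}$ strictly improving rounds. The exponents are optimal up to a factor $O(\log n)$.

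## 1 Introduction

Branch-and-cut algorithms depend on the quality of their linear relaxations. Instances with a large integrality gap therefore serve both as benchmarks and as evidence about the worst case.

For the Metric TSP, the standard relaxation is the *Subtour Elimination Problem (SEP)*. Its integrality gap is at most $3/2$ [15], and in fact slightly smaller [10]. The conjectured value is $4/3$. Benoit and Boyd [1] computed the gap for small $n$ by finding the worst cost vector for each vertex of the SEP polytope.

Vercesi et al. [13] turned this idea into an instance generator. Given a vertex $x$, their problem H-OPT computes the largest ratio $g(x)$ between the optimal tour and the cost of $x$ (see also [14]). They prove that the generated instance has a gap at least as large as that of any instance for which $x$ is optimal. To obtain integer costs they introduce IH-OPT, which has a scale parameter $\Delta$. They observe experimentally that integrality can reduce the gap, fix $\Delta=1000$, and leave the role of $\Delta$ to future work. Two improvements suggest themselves: choose $\Delta$ so that nothing is lost, and apply H-OPT repeatedly until the gap stops growing.

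Both depend on which values $g(x)$ can take. For the vertices made of two triangles joined by paths with $k_1,k_2,k_3$ edges, the worst gap is
$$1+\frac1{3+2(1/k_1+1/k_2+1/k_3)},$$
see [1, 16]. These values are nowhere dense and have denominators $O(n^3)$. Goemans [8] determined the corresponding ratios for several classes of valid inequalities. Large numbers are known to occur in the coordinates of SEP vertices [12] and in the coefficients of TSP facets [2], but those results do not identify the optimum of H-OPT at a vertex. We know of no earlier result showing that the values of half-integer vertices are dense in an interval, or that they have exponential denominators.

In this paper, we solve H-OPT exactly on a class of half-integer vertices whose support has maximum degree three. We obtain the following results.

1. **Prescribed gaps (Theorem 4.1).** Every rational $a/b\in[13/10,4/3)$ equals $g(x)$ for such a vertex with $O((4/3-a/b)^{-4}\log b)$ nodes. It is also the value of a local maximum of the integrality gap. For values bounded away from $4/3$, the size is optimal up to a factor $O(\log\log b)$.
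2. **The parameter $\Delta$ (Theorems 5.2 and 5.3).** Matching the value of H-OPT can require an exponential $\Delta$ for one vertex. For all vertices at once, it requires a doubly exponential $\Delta$. The upper bound $n$ on the additive loss is tight up to a constant factor.
3. **Iterating H-OPT (Theorem 5.4).** For a constant $\zeta>0$ and large $n$, every increasing sequence of rationals in $[1.3,1.33]$ with denominators at most $2^{\zeta n}$ occurs as the sequence of gaps, for some choice among optimal solutions.

Our upper bounds on $g(x)$ use convex combinations of tours, as in [5, 8]. We assemble them from local patterns along a tree of tight cuts, in the spirit of Boyd and Carr [3] and of Jin, Klein and Williamson [9]. Our lower bounds compose the path inequalities of [6], an idea that goes back to Naddef and Rinaldi [11]. The new ingredient is an eight-node block that couples the scales of different path inequalities, so that the value of H-OPT can be set digit by digit. Fisher [7] proved an analogous result on large denominators for fractional colourings.

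The paper is organized as follows. Section 2 fixes the notation and gives the upper bounds. Section 3 solves H-OPT on our class of vertices, and Section 4 constructs a vertex with a prescribed gap. Section 5 derives the lower bounds, and Section 6 discusses what remains open.

## 2 Background material

On the complete graph $K_n=(V,E)$, let
$$P_{SEP}=\{x\in\mathbb R^E_+ : x(\delta(v))=2\ \ \forall v\in V,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V\}.$$
These constraints imply $x_e\le1$. A *cost vector* is a nonnegative vector satisfying the triangle inequalities. As in [13], zero entries are allowed, and a cost vector without zeros is a *metric*. We write $TOUR(c)$ and $SUBT(c)$ for the optimal values of the TSP and the SEP, and $\alpha(c)=TOUR(c)/SUBT(c)$.

For a vertex $x$ of $P_{SEP}$ and a positive integer $\Delta$, the problems of [13] are
$$\text{H-OPT}(x)=\min\{c\cdot x : c\text{ a cost vector},\ TOUR(c)\ge1\},$$
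$$\text{IH-OPT}_\Delta(x)=\min\{c\cdot x : c\text{ an integer cost vector},\ TOUR(c)\ge\Delta\}.$$
Thus $g(x)=1/\text{H-OPT}(x)$ is the least $g$ such that $TOUR(c)\le g\,c\cdot x$ for all cost vectors. The *loss* of IH-OPT is
$$L_\Delta(x)=\text{IH-OPT}_\Delta(x)-\Delta\cdot\text{H-OPT}(x)\ge0,$$
and $\Delta$ is *exact* for $x$ if $L_\Delta(x)=0$. All our statements about IH-OPT concern this objective value.

A *run* is a sequence $c_0,x_0,c_1,\dots,c_T$ in which $x_t$ is an optimal vertex of the SEP for $c_t$, and $c_{t+1}$ is an optimal solution of $\text{H-OPT}(x_t)$. The proof of [13, Lemma 3.3] gives
$$\alpha(c_t)\le g(x_t)\le\alpha(c_{t+1}).\tag{1}$$

A *graphical tour* of a connected graph $G$ on $V$ is a vector $z\in\mathbb Z_+^{E(G)}$ with even degrees and connected spanning support. Shortcutting gives $TOUR(c)\le c\cdot z$ for every cost vector. If $c$ is the shortest-path distance for lengths $\ell\ge0$ on $G$, then $TOUR(c)=\min_z\ell\cdot z$, and entries $z_e\le2$ suffice.

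The following bounds use only standard arguments.

**Lemma 2.1.** *Let $x$ be a vertex of $P_{SEP}$ on $n$ nodes.*

1. *$L_\Delta(x)\le n$ for every $\Delta$.*
2. *Some $\Delta\le2^{O(n\log n)}$ is exact for $x$. Some $\Delta$ with $2^{O(n\log n)}$ digits is exact for all vertices on $n$ nodes.*
3. *The numerator and denominator of $g(x)$ are at most $2^{O(n\log n)}$. So is the length of any run with strictly increasing gaps.*

*Proof.* Let $c$ solve $\text{H-OPT}(x)$. Rounding $\Delta c$ up preserves the triangle inequalities and adds at most $\sum_ex_e=n$ to the objective. This proves the first claim.

The support $G$ of $x$ has at most $2n-3$ edges [4]. By the facts above, $\text{H-OPT}(x)$ is the minimum of $\ell\cdot x$ over lengths $\ell\ge0$ on $G$ such that $\ell\cdot z\ge1$ for all graphical tours $z\le2$. By Cramer's rule, a basic optimal solution has a common denominator at most $\Gamma=(2n)!\,4^n$. That denominator is exact for $x$, and so are its multiples. In particular, $\Gamma!$ is exact for every vertex.

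Likewise, $x$ has a common denominator at most $\Gamma$. Hence $\text{H-OPT}(x)\in(0,1]$ has denominator at most $\Gamma^2$, and it takes at most $\Gamma^4$ values. In a run with strictly increasing gaps, (1) gives $g(x_t)<g(x_{t+2})$. ∎

## 3 The H-OPT problem on ring trees

We build vertices from two kinds of *blocks*. Each block has distinguished pairs of nodes, called *ports*.

- A *prism* consists of two disjoint triangles $v_1v_2v_3$ and $v_1'v_2'v_3'$. Its ports are $\{v_j,v_j'\}$, for $j=1,2,3$.
- An *octagon* is a cycle $v_0v_1\cdots v_7$. Its ports are $\{v_j,v_{j+4}\}$, indexed modulo 4.

A *ring* passes through $t\ge1$ ports of distinct blocks, taken in a cyclic order. It consists of $t$ paths with new inner nodes, each joining the second node of a port to the first node of the next. Every path has at least one edge. The *length* $k_R$ of a ring $R$ is its total number of edges, and we require $k_R\ge2$. A ring with $t=1$ is *private*; it is simply a path between the two nodes of a port.

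A *ring tree* is a graph $G$ made of blocks and rings, such that every port lies on exactly one ring and the block–ring incidence graph is a tree. Its vector $x$ has value $1$ on ring edges, $1/2$ on block edges, and $0$ elsewhere. The graph has maximum degree three, and $x$ satisfies the degree equations.

A ring has two kinds of *links*: each of its edges, and, for each node of one of its ports, the pair of block edges at that node. Every link has $x$-value 1. We use three observations.

- **(C1)** The union of two distinct links of a ring is a cut of $G$, and every $\delta(v)$ has this form.
- **(C2)** Each of the two perfect matchings of an octagon is a cut of $G$.
- **(C3)** An octagon is the disjoint union of its four links at ports 0 and 2, and also of its four links at ports 1 and 3.

For (C1), take as pieces the single nodes of the ring and, for each of its ports, the rest of that block together with everything beyond it. These pieces form a cycle, and consecutive pieces are joined by one link. For (C2), a matching separates two consecutive ports, with everything beyond them, from the other two.

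**Lemma 3.1.** *If a ring tree has a random graphical tour $z$ with $\mathbb Ez\le gx$ for some $g<2$, then $x$ is the only point of $P_{SEP}$ supported on $G$. In particular, $x$ is a vertex.*

*Proof.* Every cut satisfies $x(\delta(S))\ge2/g>1$, and $x(\delta(S))=2|S|-2x(E(S))$ is an integer. Hence $x\in P_{SEP}$.

Consider any point of $P_{SEP}$ supported on $G$. By (C1), its ring edges have value 1. The degree equations then give $1/2$ on the triangles and alternating values $t,1-t$ on each octagon. By (C2), $t=1/2$. Thus $\{x\}$ is a face. ∎

### 3.1 Convex combinations of tours

Assign a number $q_R\in[0,1]$ to each ring and a number $\beta_p\ge0$ to each port, so that $\sum_{p\in R}\beta_p\le q_R$. For a port $p$ on $R$, put $r_p=q_R-\beta_p$. Within a block, we index these numbers by its ports.

**Lemma 3.2.** *Suppose that every prism satisfies $q_1+q_2+q_3=1$. Suppose also that every octagon satisfies*
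$$r_j+r_{j+1}-r_i\le\omega\quad\text{for all }i,j,\qquad\text{where }\omega=\tfrac12\Big(1-\sum_j\beta_j\Big).$$
*Then there is a random graphical tour $z$ with*
$$\mathbb Ez_e=\begin{cases}1+q_R-\frac2{k_R}\big(q_R-\sum_{p\in R}\beta_p\big)&\text{on a ring }R,\\[2pt] (1+r_i+r_j-r_l)/2&\text{between ports }i,j\text{ of a prism with third port }l,\\[2pt] (1+\omega)/2&\text{on an octagon.}\end{cases}$$

*Proof.* Each port $p$ on a ring $R$ will be *odd*, *open* or *closed*, with probabilities $1-q_R$, $\beta_p$ and $r_p$. We describe a random pattern for every ring and every block, each with these marginals at its ports.

*Rings.* With probability $1-q_R$, use every edge once and make all ports odd. Otherwise, use every edge twice and make all ports closed, with exactly one exception. The exception is that port $p$ is open, with total probability $\beta_p$, or else that a uniformly random edge is omitted. This gives the stated expectation.

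Every block pattern will have two properties. Its odd-degree nodes are exactly the nodes of its odd ports. Moreover, it becomes connected when we add a *rung* between the two nodes of every odd or open port.

*Prisms.* All ports but one are odd. With probability $r_j$, port $j$ is closed, and both triangles use their two edges at port $j$. With probability $\beta_j$, port $j$ is open. In that case a uniformly random triangle uses its two edges at port $j$, and the other uses only the edge opposite to port $j$. Both properties hold. An open pattern uses each edge with probability $1/2$, which gives the stated expectation.

*Octagons.* Let $r=\min_jr_j$. We use the following patterns, in which all ports not mentioned are odd.

1. With probability $\beta_j$, port $j$ is open. For $j=0$, use $\{v_1v_2,v_3v_4,v_4v_5,v_6v_7\}$ or its complement, with equal probability; rotate for other $j$. With the three odd rungs, this is a cycle through all nodes but one node of port $j$.
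2. With probability $r_j-r$, port $j$ is closed. Use pattern 1, and add two copies of a uniformly random octagon edge at the missed node.
3. With probability $r/2$ for each $j$, ports $j$ and $j+1$ are closed. Use all edges except the two between the odd ports. With the two rungs, this is a Hamiltonian cycle of the block.
4. For each edge $e$ between ports $j$ and $j+1$, with probability $a_e=(\omega+r-r_j-r_{j+1})/4\ge0$, use the perfect matching that avoids $e$, together with two copies of $e$. The matching and the rungs form two 4-cycles, which $e$ joins.

The probabilities add up to
$$\sum_j\beta_j+\Big(\sum_jr_j-4r\Big)+2r+\Big(2\omega+2r-\sum_jr_j\Big)=1,$$
and port $j$ is closed with probability $r_j$. In pattern 4, the two matchings are equally likely. Hence an edge $e$ between ports $j$ and $j+1$ has
$$\mathbb Ez_e=\frac12+\frac{(r_j-r)+(r_{j+1}-r)}2+\frac r2+2a_e=\frac{1+\omega}2.$$

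*Gluing.* Sample the patterns along the incidence tree, conditioning each on the state of the port it shares with its parent. All degrees of the resulting vector $z$ are even.

For a port $p$, let $G_p$ be the part of $G$ on the block's side of the corresponding tree edge. We claim that, using $z$ inside $G_p$, every node is joined to a node of $p$, and the two nodes of $p$ are joined to each other unless $p$ is open.

We use induction on the size of $G_p$. Let $p'$ be another port of the same block. By induction, the rest of the ring at $p'$ forms a chain between the two nodes of $p'$. This chain is interrupted at most once, and only if $p'$ is closed. So everything beyond $p'$ is attached to $p'$, and the rung at $p'$, if present, is realized by a path. Connectivity of the block pattern now proves the claim, except for joining the two nodes of an odd port $p$. These are the only odd-degree nodes in $G_p$, so they lie in the same component.

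Finally, apply the claim to all ports of one ring. That ring is interrupted at most once, so $z$ is connected. ∎

### 3.2 The optimal metric

Call a ring tree *standard* if every ring has exactly one prism port and at most one octagon port. A system of *shares* assigns $\pi_R\in[0,1]$ to every ring, with $\pi_R=1$ on private rings. For $\varepsilon>0$, define
$$\gamma=\frac1{3+\varepsilon},\qquad\hat\pi_R=\pi_R\Big(1+\frac2{k_R}\Big),\qquad\xi_W=\sum_{R\text{ at }W}\pi_R-(3-\varepsilon)\quad\text{for each octagon }W.$$
We consider the conditions
$$\sum_{R\text{ at }P}\frac{2\pi_R}{k_R}=\varepsilon\qquad\text{for every prism }P,\tag{2}$$
$$\hat\pi_j+\hat\pi_{j+1}-\hat\pi_i\le1+\frac{\xi_W}2\qquad\text{for every octagon }W\text{ and all its ports }i,j.\tag{3}$$

**Lemma 3.3.** *If a standard ring tree has shares satisfying (2) and (3), then some random graphical tour has expectation $(1+\gamma)x$, plus $\gamma\xi_W/4$ on each edge of each octagon $W$. Consequently, every cost vector satisfies*
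$$TOUR(c)\le(1+\gamma)\,c\cdot x+\frac\gamma4\sum_W\xi_W\,c(W),\tag{4}$$
*where $c(W)$ is the total cost of the eight edges of $W$.*

*Proof.* Put $q_R=\gamma(1+2\pi_R/k_R)$. At the prism port of $R$, put $\beta=2\gamma\pi_R/k_R$, so that $r=\gamma$. At its octagon port, if any, put $\beta=\gamma(1-\pi_R)$, so that $r=\gamma\hat\pi_R$. Then $q_R-\sum_p\beta_p=\gamma\pi_R\ge0$, and each octagon has $\omega=\gamma(1+\xi_W/2)$. Conditions (2) and (3) are now the hypotheses of Lemma 3.2, which gives the stated expectation. ∎

**Theorem 3.4.** *Suppose that a standard ring tree has shares satisfying (2) and (3), with $\xi_W=0$ for all $W$. Then $x$ is a vertex and $g(x)=1+\gamma$. Moreover, there is a metric $c^*$ such that:*

1. *$x$ is the unique optimal solution of the SEP for $c^*$, and $\alpha(c^*)=1+\gamma$;*
2. *$\alpha(c)\le\alpha(c^*)$ for all metrics $c$ in a neighbourhood of $c^*$.*

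*Proof.* Lemmas 3.1 and 3.3 show that $x$ is a vertex with $g(x)\le1+\gamma$.

Since the incidence graph is a tree, we can choose numbers $\ell_R>0$ with two properties. The rings at an octagon $W$ have a common value $\ell_R=\ell_W$. The rings at a prism $P$ have a common value $k_R\ell_R=\lambda_P$.

Give length $\ell_R$ to the edges of $R$, length $\ell_W$ to the edges of $W$, and length $\ell_R+\ell_{R'}$ to a prism edge between ports on $R$ and $R'$. Let $c^*$ be the shortest-path metric. Call the $k_R+2$ links of $R$ outside octagons its *main links*. For every vector $y$ on $G$,
$$\ell\cdot y=\sum_R\ell_R\sum_{F\text{ main link of }R}y(F)+\sum_W\ell_W\,y(W).\tag{5}$$

*The length of $x$.* Put $\Lambda=\sum_P\lambda_P+2\sum_W\ell_W$. By (2) and $\xi_W=0$,
$$2\sum_R\ell_R=2\sum_R\pi_R\ell_R+2\sum_R(1-\pi_R)\ell_R=\varepsilon\sum_P\lambda_P+2(1+\varepsilon)\sum_W\ell_W.$$
Therefore
$$\ell\cdot x=3\sum_P\lambda_P+2\sum_R\ell_R+4\sum_W\ell_W=(3+\varepsilon)\Lambda.$$

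*The length of a graphical tour.* Let $z$ be a graphical tour. We compare the terms of (5) for $z$ and for $x$.

By (C1), the $z$-values of all links of a ring have the same parity, and at most one is zero. A ring with odd links has nonnegative excess over $x$. A ring with even links has excess at least $k_R\ell_R$, and at least $(k_R+2)\ell_R$ if one of its octagon links is zero. Exactly three ring edges leave a triangle, so every prism has a ring with even links. This accounts for an excess of $\sum_P\lambda_P$.

By (C1) and (C3), $z(W)$ is even and at least 4. Suppose that $z(W)=4$ and no link of $W$ is zero. Then $z$ restricts to a perfect matching of $W$ and leaves the other matching unused, contrary to (C2). So either $z(W)\ge6$ or $W$ has a zero link. In both cases we gain a further $2\ell_W$, from $W$ itself or from the ring of that link. Thus
$$TOUR(c^*)\ge\ell\cdot x+\Lambda=(1+\gamma)\,\ell\cdot x\ge(1+\gamma)\,c^*\cdot x.$$
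By (4), equality holds throughout, and $g(x)=1+\gamma$.

*The SEP optimum.* Let $x'\ge0$ be any vector on $K_n$ whose cuts all have value at least 2. Route it along shortest paths to obtain a vector $y$ on $G$. Then $\ell\cdot y=c^*\cdot x'$, and all cuts of $y$ have value at least 2. By (C1) and (C3), every term of (5) is at least as large for $y$ as for $x$. Hence
$$c^*\cdot x'\ge c^*\cdot x.\tag{6}$$

Suppose that equality holds. The main links of a ring number at least three, have average value 1, and have pairwise sums at least 2. They therefore all have value 1. The octagon links are then at least 1 by (C1), and exactly 1 by (C3). So all degrees of $y$ equal 2.

If also $x'\in P_{SEP}$, then $x'$ and $y$ both have total value $n$, so every routing path is a single edge. Lemma 3.1 gives $x'=x$, which proves the first claim.

A unique optimum over a polytope remains optimal under small changes of the objective. For $c$ near $c^*$, we therefore have $\alpha(c)=TOUR(c)/(c\cdot x)\le g(x)$. ∎

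Since $x$ is optimal for $c^*$, the more constrained program of Benoit and Boyd [1] has the same value as H-OPT on these vertices.

## 4 A procedure for generating a prescribed gap

**Theorem 4.1.** *Let $g=a/b\in[13/10,4/3)$, with $a,b$ positive integers. There is a half-integer vertex $x$ with $g(x)=g$ whose support has maximum degree three and $O((4/3-g)^{-4}\log b)$ nodes. It is the unique SEP optimum of a metric that has integrality gap $g$ and is a local maximum, not necessarily strict, of the integrality gap.*

The construction is a chain of octagons in which $\ell_W$ doubles at every step. Each octagon carries two binary digits. We choose the digits so that the equations $\xi_W=0$ hold exactly.

*Proof.* Put
$$\varepsilon=\frac1{g-1}-3=\frac{4b-3a}{a-b}\in(0,1/3].$$
Let $s$ be the least positive integer such that $\sigma:=\varepsilon/2-1/s\ge\varepsilon^2/100$. Then $s\ge7$, and minimality gives
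$$\sigma<\frac{\varepsilon^2}{100}+\frac1{s(s-1)}\le\frac1{900}+\frac1{42}<\frac1{40}.$$
Let $M$ be the least multiple of $s$ with $M\ge100/\sigma$. Take any $m$ with $2^m\ge Mb$, and put $N=2^m-1$.

All shares at octagons will be close to $\bar\pi=(3-\varepsilon)/4$. Choose integers $h$ and $k_0$ such that $\pi'=2h\sigma/3$ and $\pi''=k_0\sigma-1/M$ satisfy
$$|\pi'-\bar\pi|\le\sigma/3,\qquad|\pi''-\pi'|\le\sigma/2.$$

**The graph.** Take octagons $W_0,\dots,W_{m-1}$, each with a *lower* port, an *upper* port, and two *side* ports. For $0\le i\le m-2$, add a prism with three rings:

- one of length $2h$, through the upper port of $W_i$;
- one of length $h$, through the lower port of $W_{i+1}$;
- a private one of length $s$.

Let $A_i$ and $B_i$ be the shares at the lower and upper ports of $W_i$. For this prism, (2) reads
$$B_i+2A_{i+1}=2h\sigma.\tag{7}$$

At each remaining octagon port we attach a *leaf*. A leaf of type $(k,M')$ is a prism that shares a ring of length $k$ with the octagon and has private rings of lengths $s$ and $kM'$. Equation (2) fixes its share at $k\sigma-1/M'$.

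The lower port of $W_0$ and the upper port of $W_{m-1}$ receive leaves of type $(k_0,M)$, whose share is $\pi''$. The side ports of $W_i$ receive leaves of types $(\lfloor K_i/2\rfloor,M)$ and $(\lceil K_i/2\rceil,(1+\mu_i)M)$, where $K_i\in\mathbb Z$ and $\mu_i\in\{0,1\}$ are chosen below. The two side shares add up to
$$S_i=K_i\sigma-\frac2M+\frac{\mu_i}{2M}.$$

**The digits.** Start from $A_0=\pi''$, and compute the other shares alternately from
$$A_i+B_i+S_i=3-\varepsilon\tag{8}$$
and from (7). Equation (8) says that $\xi_{W_i}=0$. We need the last computed value, $B_{m-1}$, to equal the leaf share $\pi''$. Multiply (8) by $2^i$, sum over $i$, and use (7). The requirement becomes
$$\sum_{i=0}^{m-1}2^iS_i=Z:=(3-\varepsilon)N-2h\sigma(2^{m-1}-1)-\pi''(2^{m-1}+1).\tag{9}$$

Since $\varepsilon=2\sigma+2/s$ and $s$ divides $M$, there are integers $K,\mu$ with
$$Z+\frac{2N}M=K\sigma+\frac\mu{2M}.$$
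The number $J=2M(a-b)\sigma$ is a positive integer, and $J<Mb/20\le N$. Replacing $(K,\mu)$ by $(K+a-b,\ \mu-J)$ preserves the equation, so we may assume $0\le\mu<N$.

Let $\mu_i$ be the $i$-th binary digit of $\mu$. Let $K_i$ be $\lfloor K/N\rfloor$ plus the $i$-th binary digit of $K\bmod N$. Then $\sum_i2^iK_i=K$ and $\sum_i2^i\mu_i=\mu$, so (9) holds.

**The inequalities.** Put $\bar S=4\bar\pi-2\pi'$. Then
$$Z=N\bar S-(\pi''-\pi')(2^{m-1}+1).$$
As $2^m\ge4000$, this gives $|Z/N-\bar S|\le0.26\sigma$. The $S_i$ have weighted average $Z/N$, and they differ from one another by at most $\sigma+1/(2M)\le1.005\sigma$. Hence $|S_i-\bar S|\le1.3\sigma$.

Equations (7) and (8) give
$$A_{i+1}-\pi'=\tfrac12\big((A_i-\pi')+(S_i-\bar S)\big),\qquad B_i-\pi'=-(A_i-\pi')-(S_i-\bar S).\tag{10}$$
By induction, $|A_i-\pi'|\le1.3\sigma$ and $|B_i-\pi'|\le2.6\sigma$. Each side share is within $0.51\sigma$ of $S_i/2$, and $|\bar S/2-\bar\pi|\le\sigma/3$.

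The lower, upper and side shares are therefore within $1.7\sigma$, $3\sigma$ and $1.5\sigma$ of $\bar\pi$, respectively. In particular, they all lie in $(0.5,0.9)$. This also shows that every shared ring has length at least 2, so the graph is a well-defined standard ring tree.

Every prism has a private ring of length $s$, so (2) gives $0\le\hat\pi_R-\pi_R\le2\sigma$ on shared rings. For three distinct ports, the left side of (3) is thus at most
$$\bar\pi+(3+1.7+1.5)\sigma+4\sigma=\bar\pi+10.2\sigma.$$
If $i\in\{j,j+1\}$, it is at most $\bar\pi+5\sigma$. On the other hand, $1-\bar\pi=(1+\varepsilon)/4>10.5\sigma$, because $\sigma<1/40$ and $\varepsilon>2\sigma$. So (3) holds with slack at least $0.3\sigma$, and Theorem 3.4 applies with $1+\gamma=g$.

**The size.** The numbers $s,h,k_0,K_i,M$ are all $O(1/\sigma)$, so the graph has $O(m\sigma^{-2})=O(m\varepsilon^{-4})$ nodes. We have $\varepsilon\ge9(4/3-g)$. Since also $\varepsilon\ge1/b$, the least admissible $m$ is $O(\log b)$. ∎

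If $a/b$ is in lowest terms, Lemma 2.1 shows that any vertex with $g(x)=a/b$ has $\Omega(\log b/\log\log b)$ nodes.

## 5 Lower bounds for the generation method

Write $G(g)$ for the ring tree of Theorem 4.1, with the least admissible $m$. Let $Q_n$ be the set of rationals in $[1.3,1.33]$ with denominator at most $2^{\zeta n}$. We fix $\zeta>0$ so small that, for all large $n$, every $G(g)$ with $g\in Q_n$ has at most $n/3$ nodes.

### 5.1 Joining two vertices

In $G(g)$, choose a private ring of length $k_0M$ and mark a node in its middle. Extend the metric $c^*$ to $n$ nodes by adding copies of the marked node at distance zero. Scale the result so that its optimal tour has length 1, and call it $c[g]$.

**Lemma 5.1.** *For large $n$ and $g_1\ge g_2$ in $Q_n$, there is a half-integer vertex $x$ on exactly $n$ nodes with $g(x)=g_1$. It contains the unmarked nodes of $G(g_1)$ and $G(g_2)$ as disjoint sets. For $i=1,2$, it is SEP-optimal for $c[g_i]$, with all other nodes taken as copies of the marked node, and $\alpha(c[g_i])=g_i$. Moreover, $c[g_1]$ solves $\text{H-OPT}(x)$.*

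*Proof.* For $i=1,2$, delete the marked node of $G(g_i)$, and make its two neighbours port $i$ of a new prism. Join port 3 of this prism to a new octagon by a ring of length 2. Give the other three ports of the octagon private rings, with lengths chosen to reach exactly $n$ nodes.

We apply Lemma 3.2 to this ring tree. Let $\gamma_i=g_i-1$, and keep on each $G(g_i)$ the numbers from the proof of Lemma 3.3. If the marked ring had length $k$, then $q_i=\gamma_i(1+2/k)$. This is at most $1/3$, because $2/k\le\varepsilon/3$ for the corresponding $\varepsilon$.

Put $r_i=\gamma_i$ at port $i=1,2$ of the new prism. The $k-2$ remaining edges of the marked ring then have expectation
$$1+q_i-\frac{2\gamma_i(1-2/k)}{k-2}=1+\gamma_i.$$
Put $q_3=1-q_1-q_2\in[1/3,2/5]$ and $r_3=\gamma_2$. The edges of the new prism have expectation at most $(1+\gamma_1)/2$.

At the new octagon, put $\beta=1/5$ on the shared ring and $q=\beta=1/15$ on the private rings. Then $\omega=3/10$, and its only nonzero $r_j$ is $q_3-1/5\le\omega$. On the shared ring, $q_3-\sum_p\beta_p=\gamma_2-1/5\ge1/10$, so its two edges have expectation at most $1+2/5-1/10=1.3$. The private rings have expectation $16/15$. Hence $\mathbb Ez\le g_1x$. By Lemma 3.1, $x$ is a vertex, and $g(x)\le g_1$.

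Now contract all nodes other than the unmarked nodes of $G(g_i)$. This turns $x$ into the vertex of $G(g_i)$, and it turns any point of $P_{SEP}$ into a vector whose cuts are at least 2. By (6), $x$ is SEP-optimal for $c[g_i]$, with value $1/g_i$. The remaining claims follow. ∎

### 5.2 The parameter $\Delta$

**Theorem 5.2.** *For all large $n$, the following hold.*

1. *Some half-integer vertex on $n$ nodes has no exact $\Delta<2^{\zeta n-1}$.*
2. *If $\Delta$ is exact for all half-integer vertices on $n$ nodes, then $\log\Delta=\Omega(2^{\zeta n})$.*

*Proof.* Let $a$ be a prime with $60\le a\le2^{\zeta n}$. The interval $[a/1.33,\,a/1.3]$ has length greater than 1, so it contains an integer $b<a$. By Lemma 5.1, some half-integer vertex on $n$ nodes has $\text{H-OPT}(x)=b/a$.

The value of IH-OPT at this vertex is a multiple of $1/2$. If $\Delta$ is exact, then $2\Delta b/a$ is an integer, so $a$ divides $\Delta$. Bertrand's postulate gives the first claim. Chebyshev's estimate $\sum_{a\le X,\ a\text{ prime}}\log a=\Omega(X)$ gives the second. ∎

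The next result shows that the rounding bound in Lemma 2.1 can be improved by at most a constant factor.

**Theorem 5.3.** *For infinitely many $n$, there is a half-integer vertex with $g(x)=13/10$ such that $L_\Delta(x)=\Omega(n)$ for all $\Delta$ outside a set of positive integers of upper density $2^{-\Omega(n)}$.*

*Proof.* Use the construction of Section 4 with $g=13/10$, and let $m$ grow, so that $n=\Theta(m)$. All implied constants below are independent of $m$. For a cost vector $c$, put
$$\Phi(c)=g\,c\cdot x-TOUR(c)\ge0,\qquad H_i=c(W_i).$$
The shares at octagons lie in $(0.5,0.9)$ and satisfy (3) with constant slack. Lemma 3.3 therefore still applies after changes of $\varepsilon$ and of these shares, provided the changes preserve (2) and are smaller than a suitable constant. We use two such changes.

First, add $2t_i$ to $B_i$ and subtract $t_i$ from $A_{i+1}$, for $0\le i\le m-2$. This preserves (7), and (4) gives
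$$\Phi(c)\ge\frac\gamma4\sum_it_i(H_{i+1}-2H_i).$$
Take each $t_i$ to be a small constant with the appropriate sign. Then
$$\sum_{i=0}^{m-2}|H_{i+1}-2H_i|=O(\Phi(c)).\tag{11}$$

Second, keep the graph and replace $\varepsilon$ by $\varepsilon+t$, and hence $\sigma$ by $\sigma+t/2$. Recompute the leaf shares. Recompute the other shares from (7) and (8), omitting (8) for $W_{m-1}$. All shares are affine in $t$, and their slopes are bounded because the recursion (10) contracts by $1/2$. The only nonzero $\xi_W$ is $\xi_{W_{m-1}}=\nu t$, for some number $\nu$. Multiplying (4) by $3+\varepsilon+t$ gives
$$(3+\varepsilon)\Phi(c)\ge t\big(TOUR(c)-c\cdot x-\nu H_{m-1}/4\big).$$
Use a small constant $t$ with both signs, and put $\kappa=\nu/(4\gamma)$. Since $TOUR(c)-c\cdot x=\gamma\,c\cdot x-\Phi(c)$, we obtain
$$|c\cdot x-\kappa H_{m-1}|=O(\Phi(c)).\tag{12}$$
The metric $c^*$ has $\Phi(c^*)=0$, so $\kappa=c^*\cdot x/c^*(W_{m-1})\ge1/2$.

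Now suppose that $L_\Delta(x)\le\theta m$, where $\theta>0$ is a small constant, and let $c$ solve $\text{IH-OPT}_\Delta(x)$. Then $\Phi(c)\le g\theta m$. By (11), the integers $d_i=H_{i+1}-2H_i$ satisfy $\sum_i|d_i|\le D$, where $D=O(\theta m)$ is an integer. There are at most $2^D\binom{m+D}{D}$ such vectors, which is at most $2^{m/2}$ if $\theta$ is small enough. Since
$$H_{m-1}\equiv\sum_i2^{m-2-i}d_i\pmod{2^{m-1}},$$
the integer $H_{m-1}$ lies in one of at most $2^{m/2}$ fixed residue classes modulo $2^{m-1}$.

By (12), $\Delta=g\,c\cdot x-gL_\Delta(x)$ is within $O(m)$ of $g\kappa H_{m-1}$. The set of such $\Delta$ has upper density $O(m2^{-m/2})$. ∎

### 5.3 Iterating H-OPT

By Theorem 4.1, a run can remain forever at any prescribed rational gap in $[13/10,4/3)$, and no small perturbation of its metric increases the gap. A run that improves at every round can also be very slow.

**Theorem 5.4.** *Let $n$ be large, and let $g_0<g_1<\dots<g_T$ belong to $Q_n$. For a suitable choice among optimal solutions, there is a run on $n$ nodes with $\alpha(c_t)=g_t$ for all $t$. In particular, some run has $2^{\Omega(n)}$ strictly improving rounds and total improvement $2^{-\Omega(n)}$.*

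*Proof.* Let $c_t=c[g_t]$, and let $x_t$ be the vertex of Lemma 5.1 for $g_{t+1}$ and $g_t$. Label the nodes of $x_{t+1}$ so that the unmarked nodes of $G(g_{t+1})$ keep the labels they have in $x_t$. Then $c_{t+1}$ denotes the same vector for both vertices. By Lemma 5.1, $x_t$ is SEP-optimal for $c_t$, and $c_{t+1}$ solves $\text{H-OPT}(x_t)$.

For the last claim, put $b=\lfloor2^{\zeta n}\rfloor$ and take $\lfloor\sqrt b\rfloor$ consecutive multiples of $1/b$ in $[1.3,1.33]$. ∎

## 6 Conclusions

We have shown that H-OPT produces every rational gap in $[13/10,4/3)$, already from half-integer vertices with subcubic support. This limits both improvements of the method of [13] considered in the introduction.

For the parameter $\Delta$, approximate and exact solution behave very differently. Taking $\Delta\ge n/\eta$ keeps $\text{IH-OPT}_\Delta(x)/\Delta$ within $\eta$ of $\text{H-OPT}(x)$ at every vertex. Removing the error altogether requires a $\Delta$ with exponentially many digits. For repeated H-OPT, the monotonicity in (1) guarantees neither a global maximum nor fast termination.

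Our bounds are asymptotic, their constants are large, and they do not concern the runtime of a TSP solver. Three questions remain open.

- Is every rational in $(1,13/10)$ also the value of a half-integer vertex?
- Can the factor $\log n$ between the upper and lower exponents be removed?
- Is there a starting metric from which every run takes exponentially many rounds, regardless of how ties are broken?
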